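# A Sharp Scaling Law for the Loss of Curvature in the Penalized Bilinear Euler Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid alternating minimization (HALM) algorithm for the Euler elastica (EE) model writes the image gradient as a magnitude times a unit normal and enforces this relation by a quadratic penalty. We ask how much of the curvature term survives the penalty on a grid of mesh size $h$. For every datum and every curvature weight $b$, the discrete minimizers converge to the solution of the Huber total variation model, which contains no curvature. When that solution is regular and has curved level lines, the minimum energy exceeds the Huber minimum by an amount of exact order $\min\{b,h^{6/7}\}$, up to $O(h)$. Below the threshold $b\sim h^{6/7}$ the curvature is charged in full. Above it, minimizers avoid the charge through a microstructure whose cells are $h^{-2/7}$ pixels wide and $h^{-4/7}$ pixels long. These exponents come from the numerical viscosity of the discrete divergence. The same law holds for general convex functions of the curvature.

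**Key words.** Euler elastica; Bilinear decomposition; Penalty method; Huber total variation; Energy scaling law

**MSC codes.** 49J45; 65K10; 65M06; 68U10

## 1. Introduction

We study the Euler elastica (EE) model for denoising an image $f$ on the torus $\Omega=\mathbb R^2/\mathbb Z^2$, in the penalized form

$$
\min_{u,\ |n|=1,\ q\ge0}\ \int_\Omega\big(a+b(\operatorname{div}n)^2\big)q+\frac\alpha2\int_\Omega|\nabla u-qn|^2+\frac12\int_\Omega(u-f)^2, \tag{1.1}
$$

where $a,\alpha>0$ and $b\ge0$. If $\nabla u=qn$, the first term measures the length and the squared curvature of the level lines of $u$. Liu, Sun, Tai, Wang, and Chang [1] introduced this formulation, kept $\alpha$ fixed, and discretized it by forward and backward differences. They proved that their hybrid alternating minimization (HALM) algorithm converges to a critical point on each fixed grid.

Many EE solvers treat the normal as a separate variable. Examples are the augmented Lagrangian method of Tai, Hahn, and Chung [2], the operator splitting of Deng, Glowinski, and Tai [3], and the penalty method of He, Wang, and Chen [4]. Su et al. [5] recently applied a bilinear decomposition to another regularizer. Zhang et al. [6] observed that a relation of the form $p=|p|n$ loses control of $n$ as $p\to0$. For $b=0$, it is well known that the quadratic penalty turns total variation into its Huber version; see Wang, Yang, Yin, and Zhang [7].

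Dependence on the mesh is better understood for total variation. Wang and Lucier [8] proved error bounds for finite differences, and Caillaud and Chambolle [9] found a sharp energy error $h^{2/3}$ at a diagonal edge. For the unpenalized EE energy in the continuum, relaxation does not lower the energy of smooth shapes or images [10, 11]. Chambolle and Pock [12] studied the consistency of a discretized convex relaxation. We know of no earlier analysis of (1.1) under mesh refinement.

This paper asks how large a curvature weight the discrete form of (1.1) can feel. A pixel with $q=0$, which we call a *hole*, pays a bounded penalty and may carry any divergence. Lines of holes already remove the curvature term in the limit (Theorem 1), much as a vanishing weight does in the Ambrosio–Tortorelli functional [13]. Our main result (Theorem 2) determines the least cost of removing it:

$$
\text{discrete minimum}-\text{Huber minimum}\ \asymp\ \min\{b,h^{6/7}\}\qquad\text{up to }O(h).
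$$

The exponent has the following heuristic explanation. Divergence-free unit fields solve a scalar conservation law, a viewpoint familiar from DeSimone, Kohn, Müller, and Otto [14]. On the grid, the constraint is an upwind scheme for this law, with the level lines as time direction. Numerical viscosity spreads the effect of one hole over a cell of $R\times R^2$ pixels. One hole per cell costs $R^{-3}$. Within a cell the normal deviates by $hR^2$, which costs $h^2R^4$. The two costs balance at $R=h^{-2/7}$. To prove the law, we solve the nonlinear scheme exactly between the holes, and we show that no concentration of $q$ or rearrangement of $u$ does better.

Section 2 sets up the discrete model and identifies its limit. Section 3 proves the scaling law. Section 4 extends it to other curvature functions, section 5 gives examples, and section 6 concludes.

## 2. The discrete model and its reformulation

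In this section, we compare the discrete energy with the Huber energy and rewrite the discrete divergence as an evolution equation.

### 2.1. Discretization and the Huber model

Let $h=1/N$. Grid functions are $N$-periodic functions on $\mathbb Z^2$. The pixel $x$ is the square of side $h$ centered at $hx$, and we identify grid functions with piecewise constant functions on $\Omega$. A continuous function $g$ on $\Omega$ is sampled as $g_x=g(hx)$ whenever it appears in a discrete expression. We write $\langle v\rangle=h^2\sum v(x)$ for the mean over a period, and

$$
D_l^\pm v(x)=\pm\big(v(x\pm e_l)-v(x)\big),\qquad \nabla_h=h^{-1}(D_1^+,D_2^+),\qquad \operatorname{div}_hn=h^{-1}(D_1^-n_1+D_2^-n_2).
$$

For triples $(u,n,q)$ with $|n|=1$ and $q\ge0$, set

$$
B_h=\langle q(\operatorname{div}_hn)^2\rangle,\qquad
E_h=a\langle q\rangle+bB_h+\frac\alpha2\langle|\nabla_hu-qn|^2\rangle+\frac12\|u-f\|_{L^2}^2 .
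$$

The minimum $E_h^*$ is attained by coercivity, and $E_h^*\le\frac12\|f\|_{L^2}^2$.

*Remark 2.1.* The paper [1] uses unit mesh size. Up to an additive constant, $N^2E_h$ is its objective (2.8), with magnitude $hq$, parameters $(aN,bN^3,\alpha N^2)$, and the pixel averages of $f$ as data.

For $\alpha\in(0,\infty]$, the Huber energy on $L^2(\Omega)$ is

$$
H(u)=\sup_{z\in C^\infty,\ |z|\le1}\int_\Omega\Big(-au\operatorname{div}z-\frac{a^2}{2\alpha}|z|^2\Big)+\frac12\|u-f\|_{L^2}^2 .
$$

For Lipschitz $u$, the supremum equals $\int\psi(\nabla u)$, where $\psi(\xi)=\frac\alpha2|\xi|^2$ if $|\xi|\le a/\alpha$ and $\psi(\xi)=a|\xi|-\frac{a^2}{2\alpha}$ otherwise. The case $\alpha=\infty$ is the total variation model. Let $\bar u$ be the unique minimizer of $H$, and let $H^*=H(\bar u)$.

The next lemma is the usual duality argument in error estimates for total variation; compare [9].

**Lemma 2.1.** *Let $z$ be Lipschitz with $|z|\le1$, and put $r=\nabla_hu-qn-\frac a\alpha z$. Then*

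$$
\begin{aligned}
E_h={}&\int_\Omega\Big(-au\operatorname{div}z-\frac{a^2}{2\alpha}|z|^2\Big)+\frac12\|u-f\|_{L^2}^2\\
&+\Big\langle aq(1-z\cdot n)+\frac\alpha2|r|^2\Big\rangle+bB_h+O\big(h(1+E_h)\big).
\end{aligned}
$$

*The implied constant depends only on $z$, $a$, and a lower bound for $\alpha$.*

*Proof.* At each pixel,

$$
aq+\frac\alpha2|\nabla_hu-qn|^2=az\cdot\nabla_hu-\frac{a^2}{2\alpha}|z|^2+aq(1-z\cdot n)+\frac\alpha2|r|^2 .
$$

Let $\hat z_l(x)$ be the mean of $z_l$ over the edge between the pixels $x$ and $x+e_l$. Then $|\hat z-z|\le Ch$, and $\operatorname{div}_h\hat z$ is the pixel average of $\operatorname{div}z$. Hence $\langle\hat z\cdot\nabla_hu\rangle=-\int u\operatorname{div}z$. Since $\langle|\nabla_hu|\rangle\le C(1+E_h)$, the claim follows. ∎

**Theorem 1.** *Let $f\in L^2(\Omega)$, and form $E_h$ with arbitrary weights $b_h\ge0$ and penalties $\alpha_h\to\alpha\in(0,\infty]$ such that $h\alpha_h\to0$. Then $E_h^*\to H^*$, and the minimizing images $u_h$ converge to $\bar u$ in $L^2$.*

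*Proof.* Let $v$ be continuous and piecewise affine on a fixed triangulation, and let $u$ be its samples. On each triangle take a constant unit vector $n$ with $\nabla v=|\nabla v|n$. Set $q=0$ within distance $2h$ of the edges and $q=(|\nabla v|-a/\alpha_h)_+$ elsewhere. Then $B_h=0$, and the strips cost $O(h\alpha_h)$. Thus $E_h\to H(v)$. By mollification and interpolation, the infimum of $H$ over such $v$ is $H^*$. So $\limsup E_h^*\le H^*$.

Take any subsequence along which $u_h\rightharpoonup u$ in $L^2$ and $\|u_h-f\|_{L^2}\to\lambda$. Lemma 2.1 and a supremum over $z$ give

$$
H(u)+\tfrac12\big(\lambda^2-\|u-f\|_{L^2}^2\big)\le\liminf E_h^* .
$$

Hence $u=\bar u$ and $\lambda=\|\bar u-f\|_{L^2}$, which proves both assertions. ∎

### 2.2. The excess energy

From now on, $a$, $\alpha<\infty$, and $f$ are fixed. Define

$$
\bar q=\Big(|\nabla\bar u|-\frac a\alpha\Big)_+,\qquad z=\frac{\nabla\bar u}{\max\{|\nabla\bar u|,a/\alpha\}},\qquad A=\{\bar q>0\},\qquad \nu(n)=|n_1n_2(n_1-n_2)| .
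$$

We make two assumptions, which are illustrated in section 5.

- **(A1)** $\bar u\in C^{1,1}(\Omega)$, and $f$ is continuous on $A$.
- **(A2)** The area of $A\cap\{\nu(z)\le t\}$ is at most $Ct$ for all $t>0$.

Then $z$ and $\bar q$ are Lipschitz, $\nabla\bar u=(\bar q+a/\alpha)z$, and the Euler–Lagrange equation reads $a\operatorname{div}z=\bar u-f$. On $A$, the function $\kappa=\operatorname{div}z$ is bounded and continuous, and it is the curvature of the level lines. We put $\bar B=\int_A\bar q\kappa^2$.

For triples with bounded energy, Lemma 2.1 with this $z$ becomes

$$
E_h-H^*=X_h+bB_h+O(h),\qquad
X_h:=\Big\langle aq(1-z\cdot n)+\frac\alpha2|r|^2\Big\rangle+\frac12\|u-\bar u\|_{L^2}^2 . \tag{2.1}
$$

Since $|n-z|^2\le2(1-z\cdot n)$, we have $\langle q|n-z|^2+|r|^2\rangle\le CX_h$.

If $\langle q\rangle\le C$ and $X_h\to0$, then

$$
\langle\chi q\rangle\to\int_\Omega\chi\bar q\qquad\text{for every }\chi\in C(\Omega). \tag{2.2}
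$$

Indeed, $\nabla_hu$ is bounded in $L^1$ and converges weakly as a measure to $\nabla\bar u$, while $q=z\cdot\nabla_hu-\frac a\alpha|z|^2-z\cdot r+q(1-z\cdot n)$.

### 2.3. The divergence as an upwind scheme

Put $e_0=0$ and $(\ell_0,\ell_1,\ell_2)(n)=(n_1+n_2,-n_1,-n_2)$. Then

$$
h\operatorname{div}_hn(x)=\sum_{l=0}^2\ell_l\big(n(x-e_l)\big).
$$

The derivatives with respect to the polar angle of $n$ are $(\ell_0',\ell_1',\ell_2')=(n_1-n_2,n_2,-n_1)$. They sum to zero, and $|\ell_0'\ell_1'\ell_2'|=\nu$.

The zeros of $\nu$ cut the unit circle into six closed arcs. On such an arc $\Sigma$, label the indices $i,j,k$ so that $|\ell_k'|=|\ell_i'|+|\ell_j'|>0$. Then $s=-\ell_k(n)$ is a smooth coordinate from $\Sigma$ onto an interval $I$. Define $F(s)=\ell_j(n)$, so that $\ell_i(n)=s-F(s)$ and

$$
p:=F'=-\ell_j'/\ell_k'\in[0,1],\qquad \mu:=p(1-p)=\nu/|\ell_k'|^3 .
$$

Thus $\mu$ is comparable to $\nu$ and vanishes at the ends of $I$.

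Write $(y,t)$ for the point $y(e_j-e_i)+t(e_i-e_k)$. These are coordinates on $\mathbb Z^2$, and the direction $(p,1)$ is orthogonal to $n$. For a field with values in $\Sigma$, the equation $\operatorname{div}_hn(x)=0$ with $x-e_k=(y,t+1)$ is

$$
s(y,t+1)=s(y,t)-F\big(s(y,t)\big)+F\big(s(y-1,t)\big). \tag{2.3}
$$

The new value lies between the two old values, since $0\le F'\le1$.

The adjoint of the linearized scheme also appears. Let $\operatorname{curl}w=D_1^+w_2-D_2^+w_1$, and let $z_0\in\Sigma$ be constant. Then $\operatorname{curl}(qz_0)(x)=\sum_l\ell_l'(z_0)q(x+e_l)$. With $x+e_k=(y,t)$, this is

$$
\operatorname{curl}(qz_0)(x)=\ell_k'(z_0)\big[q(y,t)-(1-p)q(y,t+1)-p\,q(y+1,t+1)\big]. \tag{2.4}
$$

Both equations involve the binomial kernel $G_t(y)=\binom ty p^y(1-p)^{t-y}$. Write $\partial V(y)=V(y)-V(y-1)$ and $\gamma_t=(1+\mu t)^{-1/2}$. Uniformly in $p\in(0,1)$,

$$
\|\partial G_t\|_{\ell^1}=2\max G_t\le C\gamma_t,\qquad \sum_{t\ge0}\|\partial G_t*V\|_{\ell^2}^2\le\mu^{-1}\|V\|_{\ell^2}^2 . \tag{2.5}
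$$

The first relation follows from unimodality and Stirling's formula. The second follows by telescoping the identity $\|G_1*V\|_{\ell^2}^2=\|V\|_{\ell^2}^2-\mu\|\partial V\|_{\ell^2}^2$.

## 3. The scaling law and its proof

In this section, we construct triples with $B_h=0$ and $X_h=O(h^{6/7})$. We then show that triples with $X_h=o(h^{6/7})$ pay the full bending energy.

### 3.1. Construction of curvature-free normals

Fix an arc $\Sigma$ and a Lipschitz target $\sigma:\Omega\to I$. Let $T=\lceil h^{-4/7}\rceil$ and $\mu_0=K^2h^{2/7}$, where $K\ge1$ will be chosen below.

> **Algorithm 1 (construction of the normal field).**
>
> 1. On each row $t_0\in T\mathbb N$, cut $\{0,\dots,N-1\}$ into consecutive intervals. For the interval $J$ starting at $y$, put $\mu_J=\mu(\sigma(y,t_0))$. Its length is $1$ if $\mu_J\le\mu_0$, and $\lceil K^{-1}\mu_J^{3/4}T^{1/2}\rceil$ otherwise. Truncate the last interval.
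> 2. Set $s=\sigma$ on row $0$ and advance by (2.3), periodically in $y$.
> 3. On reaching a row $t_0\in T\mathbb N$, reset $s$ at the last site of each interval $J$ so that $\sum_J(s-\sigma)=0$. Then continue.

**Lemma 3.1.** *If $K$ is large enough, then for all small $h$ Algorithm 1 produces values in $I$, and*

$$
h^2\sum_{0\le y,t<N}(s-\sigma)^2\le Ch^{6/7}.
$$

*Proof.* The constants in this proof do not depend on $K$. We show by induction that

$$
|s-\sigma|\le KhT\quad\text{just before each reset.} \tag{3.1}
$$

This holds on row $0$. Assume it on row $t_0$, fix $y_0$, and put $\sigma_0=\sigma(y_0,t_0)$, $p=F'(\sigma_0)$, and $\mu=\mu(\sigma_0)$. Before the next reset, the values on the trapezoid

$$
\Delta=\{(y,t_0+t):\ 0\le t\le T,\ y_0-2T+t\le y\le y_0\}
$$

depend only on its base. On $\Delta$, and on the intervals meeting its base, $|\sigma-\sigma_0|\le ChT=o(\mu_0)$.

If $\mu\le\mu_0/2$, these intervals are single sites. Then $s=\sigma$ on the base, and (2.3) gives $|s-\sigma|\le ChT$ on $\Delta$.

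Suppose that $\mu>\mu_0/2$. These intervals now satisfy $|J|-1\le2K^{-1}\mu^{3/4}T^{1/2}$. After the reset, let $V$ be the partial sums of $s-\sigma$ within each of them, extended by zero. Then $s-\sigma=\partial V$ on the base. By (3.1),

$$
|V|\le m:=2\mu^{3/4}hT^{3/2},\qquad m\le Ch^{1/14}\mu,\qquad m\le2hT\sqrt{\mu T}. \tag{3.2}
$$

Since $\operatorname{dist}(\sigma_0,\partial I)\ge\mu/C$, the reset values lie in $I$, and (2.3) keeps them there.

Put $\theta_t=s(\cdot,t_0+t)-\sigma_0$ and $\mathcal N(\theta)=F(\sigma_0+\theta)-F(\sigma_0)-p\theta=O(\theta^2)$. Duhamel's formula on $\Delta$ reads

$$
\theta_t=G_t*\theta_0-\sum_{\tau<t}\partial G_{t-1-\tau}*\mathcal N(\theta_\tau). \tag{3.3}
$$

By (2.5), the first term is at most $C_0\beta_t$ in modulus, where $\beta_t=hT+m\gamma_t$ and $C_0\ge1$. For $t\le T$ we have

$$
\sum_{\tau<t}\gamma_\tau\le C\sqrt{T/\mu},\qquad \sum_{\tau<t}\gamma_{t-1-\tau}\gamma_\tau^2\le C\mu^{-1}\gamma_t\log T,
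$$

where the second bound follows by splitting the sum at $t/2$. If $|\theta_\tau|\le2C_0\beta_\tau$ for all $\tau<t$, the sum in (3.3) is therefore bounded by

$$
C(hT)^2\sqrt{T/\mu}+Cm^2\mu^{-1}\gamma_t\log T\le CK^{-1}hT+h^{1/15}m\gamma_t . \tag{3.4}
$$

For large $K$, this is at most $C_0\beta_t$. Induction on $t$ gives $|\theta_t|\le2C_0\beta_t$ throughout $\Delta$, and $\beta_T\le3hT$ by (3.2).

In both cases, $|s-\sigma|\le C_1hT$ on the top row of $\Delta$. Since $y_0$ was arbitrary, choosing $K\ge C_1$ closes the induction (3.1).

It remains to sum the squares. In the second case, (3.3) and (3.4) give

$$
|s-\sigma|\le|\partial G_t*V|+ChT+h^{1/15}m\gamma_t\quad\text{on }\Delta .
$$

We have $\|V\|_{\ell^2}^2\le CTm^2$, $\sum_{t\le T}\gamma_t^2\le C\mu^{-1}\log T$, and $m^2/\mu\le4T(hT)^2$. Hence (2.5) yields $\sum_\Delta(s-\sigma)^2\le CT^2(hT)^2$. The same bound is immediate in the first case. Each trapezoid contains a $T\times T$ square, so $C(N/T)^2$ of them cover a period. Since $(hT)^2\le Ch^{6/7}$, the lemma follows. ∎

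**Lemma 3.2.** *Under (A1) and (A2), there are triples of bounded energy with $q\operatorname{div}_hn\equiv0$ and $X_h\le Ch^{6/7}$.*

*Proof.* For each arc $\Sigma$, let $\sigma$ be the projection of $-\ell_k(z)$ onto $I$. The rows $0\le t<N$ in Lemma 3.1, extended periodically, define a unit field $n^\Sigma$. Set $n(x)=n^\Sigma(x)$ if $hx\in A$ and $z_x\in\Sigma$, breaking ties arbitrarily. Outside $A$, take any unit vector. Then $\langle\mathbf 1_A|n-z|^2\rangle\le Ch^{6/7}$.

Let $u$ be the samples of $\bar u$, and let $Z=\{\operatorname{div}_hn\ne0\}$. Set $q=0$ on $Z$ and $q=\bar q$ elsewhere. Since $r=\bar qz-qn+O(h)$,

$$
X_h\le Ch^{6/7}+C\langle\bar q^2\mathbf 1_Z\rangle .
$$

Pixels within distance $10hT$ of $\Omega\setminus A$ have $\bar q^2\le Ch^{6/7}$. It therefore suffices to show that the other pixels of $Z$ have total area $O(h^{6/7})$.

If the three values of $z$ on the stencil of such a pixel do not lie in the interior of one arc, then $\nu(z)\le Ch$ on the pixel. By (A2), these pixels have area $O(h)$.

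For every other such pixel $x$, we have $\operatorname{div}_hn(x)=\operatorname{div}_hn^\Sigma(x)$ for one arc $\Sigma$. So $x-e_k$ lies on row $0$ or is a reset site. Row $0$ and the truncated intervals account for area $O(h)$.

To each remaining reset site, attach the block $J\times[t_0,t_0+T)$. For each arc, these blocks lie in $A$ and cover no pixel more than twice. On a block, $\nu(z)\le C\max\{\mu_J,\mu_0\}$, because $\nu(z)\le C\mu(\sigma)$ at the reset site and both functions vary by $O(hT)$. A block has $T$ pixels if $\mu_J\le\mu_0$, and at least $K^{-1}\mu_J^{3/4}T^{3/2}$ pixels otherwise. These reset sites thus have area at most

$$
CT^{-1}\big|A\cap\{\nu(z)\le C\mu_0\}\big|+CT^{-3/2}\int_A\nu(z)^{-3/4}.
$$

By (A2), the integral is finite and both terms are $O(h^{6/7})$. ∎

### 3.2. Analysis of arbitrary triples

Let $A'=A\cap\{\nu(z)>0\}$, an open set of full measure in $A$. For $hx\in A$ and $R\ge1$, define

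$$
\|v\|_{x,R}=\frac{|v\cdot z_x|}R+\frac{|v\cdot z_x^\perp|}{R^2},\qquad P_R(x)=\{x'\in\mathbb Z^2:\|x'-x\|_{x,R}\le1\},\qquad q_R(x)=\min_{P_R(x)}q .
$$

The cell $P_R(x)$ is aligned with the level line of $\bar u$. The function $q_R$ vanishes as soon as the cell contains a single hole.

In the next three lemmas, we consider any sequence of triples with $h\to0$ and $\langle q\rangle\le C$. We fix $\chi\in C_c(A')$ with $0\le\chi\le1$.

**Lemma 3.3.** *If $X_h=O(h^{6/7})$ and $1\le R=o(h^{-2/7})$, then $\langle\chi(q-q_R)\rangle\to0$.*

*Proof.* Choose $\rho$ with $R\ll\rho\ll h^{-2/7}$, and let $M=\lceil\rho^2\rceil$. Fix a pixel $x_0$ with $hx_0\in\operatorname{supp}\chi$ and take it as the origin. Write $z_0=z_{x_0}$ and $\|\cdot\|=\|\cdot\|_{x_0,\rho}$.

We use the coordinates of the arc containing $z_0$. The parameter $p$ stays in a compact subset of $(0,1)$, and $\|(y,t)\|$ is comparable to $|y-pt|/\rho+|t|/\rho^2$. All estimates below are uniform in $x_0$.

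Since $\operatorname{curl}\nabla_hu=0$, we have $\operatorname{curl}(qz_0)=-\operatorname{curl}w$, where

$$
w=q(n-z_0)+r+\frac a\alpha(z-z_0).
$$

By the Cauchy–Schwarz inequality,

$$
|w|^2\le(1+q)d,\qquad d:=q|n-z_0|^2+\Big|r+\frac a\alpha(z-z_0)\Big|^2 .
$$

Iterate (2.4) $t'$ times, average over $M\le t'<2M$, and sum by parts. This gives

$$
q(x)=\sum_v\Gamma(v)q(x+v)+\sum_v\mathcal K(v)\cdot w(x+v). \tag{3.5}
$$

Here $\Gamma(y,t)=M^{-1}G_t(y)\mathbf 1_{\{M\le t<2M\}}$. Up to shifts and the factors $\pm1/\ell_k'$, the components of $\mathcal K$ are averages over $t'$ of first differences of $G_t(y)\mathbf 1_{\{0\le t<t'\}}$.

We use the Gaussian bound $G_t(y)\le C(1+t)^{-1/2}e^{-c(y-pt)^2/(1+t)}$ and the identities

$$
\partial G_t(y)=\frac{p(t+1)-y}{\mu(t+1)}\,G_{t+1}(y),\qquad G_{t+1}-G_t=-p\,\partial G_t .
$$

They give $\sum_y|\partial G_t(y)|^2e^{2\|(y,t)\|}\le C(1+t)^{-3/2}$ for $t\le2M$, which is summable in $t$. The end rows $t=0$ and $t=t'-1$ contribute a bounded amount to the weighted norm of $\mathcal K$. Hence

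$$
\Gamma(v)\le C\rho^{-3}e^{-2\|v\|},\qquad \sum_v|\mathcal K(v)|^2e^{2\|v\|}\le C. \tag{3.6}
$$

By the de Moivre–Laplace local limit theorem, $\rho^3\Gamma$ is approximated, in the variables $((y-pt)/\rho,t/\rho^2)$, by the heat kernel restricted to times in $[1,2)$. With the tail bound in (3.6), this gives

$$
\sup_{\|x\|\le R/\rho}\ \sum_v|\Gamma(v-x)-\Gamma(v)|e^{\|v\|}\le\delta_h\to0. \tag{3.7}
$$

Now set

$$
S=\max_x\,(1+q(x))e^{-\|x\|},\qquad Q=\rho^{-3}\sum_xq(x)e^{-\|x\|},\qquad Y=\sum_xd(x)e^{-\|x\|}.
$$

These are finite by periodicity. By (3.6) and the Cauchy–Schwarz inequality, the two sums in (3.5) are bounded by $Ce^{\|x\|}Q$ and $Ce^{\|x\|}\sqrt{SY}$, respectively. Thus $S\le1+CQ+C\sqrt{SY}$, and so $S\le C(1+Q+Y)$.

The cell $P_R(x_0)$ lies in $\{\|x\|\le R/\rho\}$. Subtracting (3.5) at $x$ from (3.5) at the origin and using (3.7), we obtain

$$
q(x_0)-q_R(x_0)\le\delta_hS+C\sqrt{SY}. \tag{3.8}
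$$

It remains to average over $x_0$. For each $x$,

$$
\sum_{x_0:\ hx_0\in\operatorname{supp}\chi}e^{-\|x-x_0\|_{x_0,\rho}/2}\le C\rho^3. \tag{3.9}
$$

Indeed, if $|x-x_0|\le(h\rho)^{-1}$, then $hx\in A$ and $|z_x-z_{x_0}|\le C/\rho$. In that case $\|\cdot\|_{x_0,\rho}$ and $\|\cdot\|_{x,\rho}$ are uniformly equivalent, and these terms sum to at most $C\rho^3$. The other terms sum to at most $C\rho^4e^{-1/(4h\rho^3)}=o(1)$, since $|v|\le\rho^2\|v\|_{x_0,\rho}$.

The Lipschitz continuity of $z$ also gives

$$
d(x)\le C\big(q|n-z|^2+|r|^2\big)(x)+C\big(1+q(x)\big)h^2\rho^4\|x-x_0\|_{x_0,\rho}^2 .
$$

Exchanging sums and using (3.9), we find $\langle\chi Q\rangle\le C$ and $\langle\chi Y\rangle\le C(\rho^3X_h+h^2\rho^7)\to0$. Hence $\langle\chi S\rangle\le C$. Averaging (3.8) and applying the Cauchy–Schwarz inequality finishes the proof. ∎

Next, we show that cells without holes pay for the curvature of $\bar u$. For use in section 4, we allow any convex function $g:\mathbb R\to[0,\infty)$ in place of the square.

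**Lemma 3.4.** *If $R\to\infty$ and $hR^3\to0$, then*

$$
\langle\chi q_R\,g(\kappa)\rangle\le(1+o(1))\langle q\,g(\operatorname{div}_hn)\rangle+C\Big(\frac{X_h}{hR}+\frac{X_h^{1/2}}{hR^2}\Big)+o(1).
$$

*Proof.* Fix a smooth $\zeta\ge0$ of integral one, supported in $\{|\xi_1|+|\xi_2|\le\frac12\}$. For $hx\in\operatorname{supp}\chi$, define

$$
\zeta_x(x')=c_x\,\zeta\Big(\frac{(x'-x)\cdot z_x}R,\frac{(x'-x)\cdot z_x^\perp}{R^2}\Big),\qquad \kappa_R(x)=\sum_{x'}\zeta_x(x')\operatorname{div}_hn(x'),
$$

where $c_x=(1+o(1))R^{-3}$ makes $\zeta_x$ sum to one.

For $x'\in P_R(x)$, we have $|z_{x'}|=1$ and $|z_{x'}-z_x|\le ChR^2$. Replacing $z_x$ by $z_{x'}$ therefore changes the arguments of $\zeta$ by $O(hR^3)=o(1)$. Comparing with a Riemann sum, we get, uniformly in $x'$,

$$
\sum_x\chi_x\zeta_x(x')\le1+o(1),\qquad \sum_x\chi_x\mathbf 1_{P_R(x)}(x')\le CR^3. \tag{3.10}
$$

Since $q_R(x)\le q$ on $P_R(x)$, Jensen's inequality and (3.10) give

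$$
\langle\chi q_R\,g(\kappa_R)\rangle\le(1+o(1))\langle q\,g(\operatorname{div}_hn)\rangle .
$$

Moreover, $g(\kappa)\le g(\kappa_R)+C|\kappa_R-\kappa|$, because $g$ is convex and $\kappa$ is bounded. It remains to estimate $\langle\chi q_R|\kappa_R-\kappa|\rangle$.

The field $D^+\zeta_x=(D_1^+\zeta_x,D_2^+\zeta_x)$ is supported in $P_R(x)$. It equals $\lambda z_x+O(R^{-5})$ for a scalar function $\lambda=O(R^{-4})$. With $\hat z$ from Lemma 2.1, summation by parts and the continuity of $\kappa$ yield

$$
\sum\zeta_x\operatorname{div}_hz=\sum\zeta_x\operatorname{div}_h\hat z+O(R^{-1})=\kappa_x+o(1).
$$

Consequently,

$$
\kappa_R(x)-\kappa_x=-h^{-1}\sum(n-z)\cdot D^+\zeta_x+o(1).
$$

On $P_R(x)$, we have $(n-z)\cdot z=-\frac12|n-z|^2$ and $|z-z_x|\le C/R$. Hence

$$
|(n-z)\cdot D^+\zeta_x|\le C\big(R^{-4}|n-z|^2+R^{-5}|n-z|\big).
$$

Using $q_R(x)\le q$ and (3.10) once more,

$$
\langle\chi q_R|\kappa_R-\kappa|\rangle\le\frac{C\langle q|n-z|^2\rangle}{hR}+\frac{C\langle q|n-z|\rangle}{hR^2}+o(1).
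$$

The two means on the right are at most $CX_h$ and $CX_h^{1/2}$. ∎

**Lemma 3.5.** *If $X_h=o(h^{6/7})$, then $\liminf\langle q\,g(\operatorname{div}_hn)\rangle\ge\int_A\bar q\,g(\kappa)$.*

*Proof.* Write $X_h\le\varepsilon h^{6/7}$ with $h\le\varepsilon\to0$, and take $R=\varepsilon^{1/8}h^{-2/7}$. Lemmas 3.3 and 3.4 both apply, and

$$
\frac{X_h}{hR}+\frac{X_h^{1/2}}{hR^2}\le\varepsilon^{7/8}h^{1/7}+\varepsilon^{1/4}\to0 .
$$

By Lemma 3.3 and (2.2), $\langle\chi q_R\,g(\kappa)\rangle\to\int\chi\bar q\,g(\kappa)$. Now let $\chi$ increase to $\mathbf 1_{A'}$. ∎

We can now combine the two bounds.

**Theorem 2.** *Assume (A1), (A2), and $\bar B>0$. Let $(u,n,q)$ minimize $E_h$, where $b$ may depend on $h$.*

1. *There are $c,C,h_0>0$ such that, for all $h<h_0$ and all $b\ge0$,*
$$
c\min\{b,h^{6/7}\}-Ch\le E_h^*-H^*\le C\min\{b,h^{6/7}\}+Ch,\qquad \|u-\bar u\|_{L^2}\le Ch^{3/7}.
$$
2. *If $h\ll b\ll h^{6/7}$, then $B_h\to\bar B$ and $E_h^*-H^*=(1+o(1))\,b\bar B$.*
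3. *If $b\gg h^{6/7}$, in particular if $b>0$ is fixed, then $B_h\to0$. Moreover, for every $\chi\in C_c(A'\cap\{\kappa\ne0\})$,*
$$
\langle\chi q_R\rangle\to\begin{cases}\int\chi\bar q&\text{if }1\le R\ll h^{-2/7},\\[2pt]0&\text{if }R\gg h^{-2/7}.\end{cases}
$$

*Proof.* Lemma 3.2 and (2.1) give $E_h^*-H^*\le Ch^{6/7}$ for every $b$. Applying (2.1) to a minimizer, we obtain

$$
X_h+bB_h\le Ch^{6/7}. \tag{3.11}
$$

This contains the $L^2$ estimate.

For a second competitor, sample $\bar u$ and take $n=z$ in $A$, with any unit vector outside. Set $q=\bar q$ at pixels whose divergence stencil lies in $A$, and $q=0$ elsewhere. Then $X_h=O(h^2)$. By Rademacher's theorem, $\operatorname{div}_hz\to\operatorname{div}z$ boundedly and almost everywhere, so $B_h\to\bar B$. Therefore

$$
E_h^*-H^*\le b(\bar B+o(1))+Ch\qquad\text{for }b\le h^{6/7}. \tag{3.12}
$$

This completes the upper bound in part 1.

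There is $c>0$ such that, for small $h$, every triple with $E_h\le H^*+1$ satisfies $X_h\ge ch^{6/7}$ or $B_h\ge\bar B/2$. Otherwise, a sequence violating both inequalities with $c\to0$ would contradict Lemma 3.5. The lower bound now follows from (2.1).

In part 2, (2.1) and (3.12) show that minimizers satisfy $X_h+bB_h\le b(\bar B+o(1))$. In particular $X_h=o(h^{6/7})$, so $\liminf B_h\ge\bar B$ by Lemma 3.5. Both claims follow.

In part 3, (3.11) gives $B_h\to0$. By linearity we may assume $0\le\chi\le1$. The first limit follows from Lemma 3.3 and (2.2). For the second, we may assume $hR^3\to0$, since $q_R$ is nonincreasing in $R$. Lemma 3.4 and (3.11) then give $\langle\chi q_R\kappa^2\rangle\to0$, and $\kappa^2$ has a positive lower bound on $\operatorname{supp}\chi$. ∎

Part 3 shows that the cell size used in Algorithm 1 occurs in every minimizer. On average, $q$ stays close to its central value or above it on much smaller cells, and nearly vanishes somewhere in much larger ones.

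## 4. Extension to general curvature functions

In this section, we replace $a+b(\operatorname{div}_hn)^2$ by $a+b\,g(\operatorname{div}_hn)$. Here $g:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$.

**Theorem 3.** *Theorems 1 and 2 hold for this model, with $B_h=\langle q\,g(\operatorname{div}_hn)\rangle$ and $\bar B=\int_A\bar q\,g(\kappa)$.*

*Proof.* Lemma 2.1 does not use the form of $B_h$. The triples in Theorem 1 and Lemma 3.2 satisfy $q\operatorname{div}_hn\equiv0$, so they still have $B_h=0$. The bound (3.12) uses only the continuity of $g$. Lemma 3.3 does not involve $g$, and Lemmas 3.4 and 3.5 were proved for convex $g$. The remaining arguments are unchanged. ∎

This covers all three models listed in [1]. Total square curvature is the case treated above, and total absolute curvature corresponds to $g(\kappa)=|\kappa|$. For total rotation variation, with integrand $\sqrt{a_0+b_0\kappa^2}$, take $a=\sqrt{a_0}$, $b=1$, and $g(\kappa)=\sqrt{a_0+b_0\kappa^2}-\sqrt{a_0}$. With fixed parameters and under the hypotheses of Theorem 2, each has an energy gap of exact order $h^{6/7}$.

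## 5. Examples

In this section, we check that the assumptions hold for a large class of data.

Let $v\in C^2(\Omega)$, and put $z=\nabla v/\max\{|\nabla v|,a/\alpha\}$ and $f=v-a\operatorname{div}z$. The Euler–Lagrange equation holds, so $\bar u=v$ by convexity, and (A1) is satisfied.

The zeros of $\nu$ on the unit circle are simple. By the implicit function theorem, (A2) holds if the level lines of $v$ have nonzero curvature at those points of $\overline A$ where the normal is parallel to $(1,0)$, $(0,1)$, or $(1,1)$.

For a smooth radial datum, fix $0<t_1<t_2<\frac12$. Choose $\eta\in C_c^\infty(0,\frac12)$ with $0\le\eta\le1$ and $\eta=1$ on $[t_1,t_2]$. Choose a smooth $\beta\ge0$ that is positive exactly on $(t_1,t_2)$. As functions of the radius $t$, set

$$
\bar u(t)=\int_t^{\infty}\Big(\beta+\frac a\alpha\eta\Big),\qquad f(t)=\bar u(t)+a\,\frac{(t\eta(t))'}t .
$$

Then $A$ is the annulus $t_1<t<t_2$, where $\bar q=\beta$ and $\kappa=-1/t$. Both assumptions hold, and $\bar B=2\pi\int\beta(t)\,t^{-1}\,dt>0$. For this datum and any fixed $b>0$, the minimizing images converge to an image with circular level lines. Their discrete bending energy is nevertheless at most $Ch^{6/7}/b$.

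## 6. Conclusions

With a fixed penalty, the bilinear EE model converges under mesh refinement to the Huber total variation model. For regular solutions, the effect of the curvature weight on the minimum energy saturates at $b\sim h^{6/7}$. Beyond that value, the minimizers avoid the curvature term by letting the magnitude nearly vanish within cells of $h^{-2/7}\times h^{-4/7}$ pixels.

These statements concern global minimizers. They do not say which critical point HALM reaches from a given initialization. We have also not determined the optimal constant in the scaling law, the rate for solutions with jumps, or the limit when $h\alpha_h$ does not tend to zero.
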